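# A Sharp Violation Threshold for Simple Comb Inequalities in the Symmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known polynomial-time separation routines for *simple comb* inequalities work with a larger class, the *simple domino-parity* (DP) inequalities. Letchford and Pearson conjectured that the two classes cut off the same points of the subtour polytope when the support graph is planar. We ask how strongly a simple DP inequality must be violated before some simple comb is violated too.

On the scale where the largest possible violation is 1, the answer is 2/3. Above this value a violated simple comb exists and can be found in polynomial time, for any support graph. On the other hand, a planar point on eleven vertices satisfies every comb inequality and violates a simple DP inequality by exactly 2/3, so the conjecture is false. For DP inequalities that are not simple, no threshold below 1 exists, even in the planar case. Finally, assuming the Unique Games Conjecture, 2/3 is also the computational threshold on general support graphs: for any fixed $\varepsilon>0$, it is NP-hard to distinguish points that violate a simple comb by at least $2/3-\varepsilon$ from points that violate no comb.

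**Keywords:** traveling salesman problem, planar graphs, comb inequalities, separation.

## 1 Introduction

The *Symmetric Traveling Salesman Problem* asks for a cheapest Hamiltonian circuit in a complete graph $G=(V,E)$ on $n$ vertices. Branch-and-cut codes for it [1] start from the relaxation of Dantzig, Fulkerson & Johnson [4]:

$$x(\delta(\{i\}))=2\quad(i\in V),\qquad x(\delta(S))\ge 2\quad(\emptyset\ne S\subsetneq V),\qquad x\ge 0. \tag{1}$$

Here $\delta(S)$ is the set of edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$. The solutions of (1) form the *subtour polytope*. The relaxation is then strengthened with cutting planes, notably the *comb* inequalities [9] and the more general *domino-parity* (DP) inequalities [11]. Each of these classes has a subclass of *simple* members; definitions are given in Section 2. A point of the subtour polytope violates any of these inequalities by at most 1.

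The following results on separating such a point are the closest to ours.

- For planar support, Fleischer & Tardos [8] find a violated comb in $\mathcal O(n^2\log n)$ time whenever some comb is violated by exactly 1. Letchford [11] separates the DP inequalities in $\mathcal O(n^3)$ time.
- For arbitrary support, Caprara, Fischetti & Letchford [3] find maximally violated members of a superclass of the combs. Finet & Drouin-Touchette [6] recently proved that finding a violated comb itself is NP-hard, even when one is violated by 1. Their reduction uses non-simple teeth.
- Fleischer, Letchford & Lodi [7], building on [12], separate the simple DP inequalities in polynomial time. The output need not be a comb. Indeed, they give a non-planar point that violates a simple DP inequality but no simple comb.
- Letchford & Pearson [13] separate the simple DP inequalities in $\mathcal O(n^2\log n)$ time for planar support. Their Conjecture 1 says that a planar point violating a simple DP inequality also violates a simple comb.

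This conjecture suggests a quantitative question, which does not appear to have been considered. *By how much can a point of the subtour polytope violate a simple DP inequality, if it satisfies all simple comb inequalities?* We show that:

- the violation is at most 2/3, and above 2/3 a violated simple comb can be found in polynomial time (Theorems 1 and 2);
- the value 2/3 is attained by a planar point satisfying all comb inequalities, which disproves the conjecture (Theorem 3);
- planar points satisfying all comb inequalities can violate non-simple DP inequalities by amounts arbitrarily close to 1 (Theorem 4);
- for arbitrary support, the constant 2/3 in the algorithm cannot be lowered unless P = NP, assuming the Unique Games Conjecture (Theorem 5).

The Unique Games Conjecture is due to Khot [10], and a proof has been announced in the preprint [15]. Only Theorem 5 depends on it.

Section 2 fixes the notation. Section 3 establishes the threshold and the algorithm, Section 4 gives the planar examples, and Section 5 proves the hardness result. Section 6 summarises and poses two questions.

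## 2 Combs, Dominoes and Their Weights

For disjoint vertex sets $A,B$, let $E(A:B)$ be the set of edges between them, and let $x(A:B)$ be its weight. We write $i$ for $\{i\}$ when convenient. For a partition $\Pi$ of $V$, let $x(\Pi)$ be the weight of the edges joining different parts. A set $S$ is *tight* if $x(\delta(S))=2$. A *1-edge* is an edge of weight 1, and a *unit* is either a single vertex or the pair of ends of a 1-edge. The point $x$ is *planar* if its positive edges form a planar graph.

A *comb* consists of a *handle* $H\subset V$ and an odd number $t\ge3$ of disjoint *teeth* $T_j$, each meeting both $H$ and $V\setminus H$. Its inequality is

$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ge 3t+1. \tag{2}$$

A *domino* is a partition of $V$ into three non-empty sets: two *halves* $A,B$ and an *exterior* $C$. Its *semicut* is $E(A:B)$, and its *weight* is

$$w=x(\{A,B,C\})-3=x(\delta(A))+x(\delta(B))-x(A:B)-3. \tag{3}$$

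Equivalently, $2w$ is the sum of $x(\delta(S))-2$ over $S=A,B,C$. On the subtour polytope we therefore have $w\ge0$ and $x(A:B)\ge 1-w$.

Take a set $H$ and an odd number $t\ge 3$ of dominoes, and let $F$ be the symmetric difference of $\delta(H)$ and the $t$ semicuts. The DP inequality of [11] can be written as

$$\sigma:=x(F)+\sum_{j=1}^t w_j\ \ge\ 1, \tag{4}$$

and its *violation* is $1-\sigma$. For a comb, take the halves $T_j\cap H$ and $T_j\setminus H$. Then $F$ is $\delta(H)$ with the semicuts deleted, and (4) is a rearrangement of (2). A domino is *simple* if one half is a single vertex. A comb or DP inequality is simple if all its dominoes are.

We will often use two facts about combs. The exterior of each tooth has at least four vertices, since it contains two other teeth. Also, if the comb is violated, then $F$ contains no 1-edge.

## 3 From Simple DP Inequalities to Simple Combs

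Throughout this section, $x$ lies in the subtour polytope. We write a simple domino as $(i;B,C)$, where the *root* $i$ is a singleton half and the *sides* $B,C$ partition $V\setminus i$. By the degree equation at $i$,

$$w=x(B:C)-1,\qquad 1-w\le x(i:B)\le 1+w. \tag{5}$$

The two sides play the same role, because $E(i:B)$ and $E(i:C)$ differ by the cut $\delta(i)$.

A *system* $(\mathcal D,F)$ consists of a list $\mathcal D$ of an odd number of simple dominoes $(i_j;B_j,C_j)$, and an edge set $F$ whose symmetric difference with all the sets $E(i_j:B_j)$ is a cut, possibly empty. Every simple DP inequality gives a system.

Say that a domino *separates* a triangle if the three vertices lie in three different parts. An edge set of a complete graph is a cut exactly when it meets every triangle evenly. Hence the condition on $F$ is equivalent to the following:

> (∗) For every triangle, the number of its edges in $F$ has the same parity as the number of dominoes in $\mathcal D$ that separate it.

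We turn a system into combs in two phases. The analysis uses the potential $\Phi=x(F)+3\sum_j w_j$.

### 3.1 Phase 1: uncrossing the dominoes

Two dominoes $(i;B,C)$ and $(i;B',C')$ with the same root *cross* if each side of one meets each side of the other. The following observation is essentially from [12].

**Lemma 1** *Two crossing dominoes with the same root satisfy $w+w'\ge1$.*

**Proof.** The cuts of the four intersections have total weight at least 8. The edges at $i$ contribute 2. Every other contributing edge is counted twice, and lies in $E(B:C)$ or $E(B':C')$. So $2+2(2+w+w')\ge8$. □

For two dominoes with different roots, the *far side* of each is the side that does not contain the root of the other. A system is *nested* if its roots are distinct and the far sides of any two of its dominoes are disjoint. Naddef [14] obtained related nesting conditions when studying which DP inequalities induce facets. We need a version that controls $\Phi$.

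**Lemma 2** *A system with $\Phi<1$ can be made nested in polynomial time, without increasing $\Phi$ or the number of dominoes.*

**Proof.** Suppose that $(i;B,C)$ and $(i;B',C')$ share a root. They do not cross, by Lemma 1, so we can name the sides so that $B\subseteq B'$. Delete both dominoes and replace $F$ by $F\triangle E(i:B'\setminus B)$. By (5), $x(F)$ grows by at most $w+w'$.

Now suppose that $(i;B,C)$ and $(k;B',C')$ have different roots, and that their far sides $B,B'$ meet in $Z\ne\emptyset$.

If one far side contains the other, say $B\subseteq B'$, delete both dominoes and replace $F$ by $F\triangle(E(B':C')\setminus E(i:B))$. This gives a system, since $E(i:B)\subseteq E(B':C')=\delta(B')\triangle E(k:B')$. Again $x(F)$ grows by at most $(1+w')-(1-w)=w+w'$.

Otherwise, move $Z$ out of the far side and into the other side in both dominoes, and replace $F$ by $F\triangle E(\{i,k\}:Z)$. Put $Y=V\setminus(B\cup B'\cup\{i,k\})$. Counting edges shows that $x(B:C)+x(B':C')$ falls by exactly

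$$x(\{i,k\}:Z)+2x(Y:Z),$$

which is at least the growth in $x(F)$.

So no step increases $\Phi$. The last count, applied to the all-ones vector, shows that $\sum_j|B_j||C_j|$ falls in the third kind of step. It also falls in the other two, so the number of steps is polynomial. □

### 3.2 Phase 2: splitting into combs

In this phase some dominoes become *marked*. A marked domino has a chosen side, its *body*, with two properties: the body contains no root of the system, and no edge of $F$ lies inside the union of the body and the root. From now on, a marked domino contributes $w$ to $\Phi$, instead of $3w$.

**Lemma 3** *Let a nested system with potential $\Phi$ contain an unmarked domino $D$. One can construct two nested systems with potentials satisfying*

$$(1-\Phi_1)+(1-\Phi_2)\ge 1-\Phi.$$

*Each other domino goes to exactly one of them and keeps its status. The domino $D$ is either absent from both or marked in both.*

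**Proof.** Let $D=(i;B,C)$ have weight $w$. Let $\mathcal D_B$ and $\mathcal D_C$ be the lists of dominoes rooted in $B$ and in $C$. Their lengths have the same parity. By nesting, $C\cup i$ lies within one side of each member of $\mathcal D_B$, and $B\cup i$ lies within one side of each member of $\mathcal D_C$.

Let $\pi$ send all of $C$ to $i$ and fix the other vertices. Put $F_B=\{uv:\pi(u)\pi(v)\in F\}$. We check that $(\mathcal D_B,F_B)$ satisfies (∗). A triangle with at least two vertices in $C\cup i$ meets $F_B$ evenly, and no member of $\mathcal D_B$ separates it. Any other triangle is mapped to a triangle in $B\cup i$. Only members of $\mathcal D_B$ can separate this image, and they do so exactly when they separate the original. Define $F_C$ in the same way.

If the two lists have odd length, take the systems $(\mathcal D_B,F_B)$ and $(\mathcal D_C,F_C)$. If they have even length, add $D$ to both lists and use the edge sets $F_B\triangle E(B:C)$ and $F_C\triangle E(B:C)$. Condition (∗) still holds, since a triangle meets $E(B:C)$ oddly exactly when $D$ separates it. Mark $D$ with body $C$ in the first system and with body $B$ in the second.

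Earlier marks remain valid. For example, the body of a marked member of $\mathcal D_B$ avoids $i$, so it lies in $B$, where $F$ is unchanged.

Call the new edge sets $F_1,F_2$. An edge outside $E(B:C)$ lies in exactly one of them if it lies in $F$, and in neither otherwise. Suppose that an edge $bc\in E(B:C)$ lies in both. Then $ib$ and $ic$ are both in $F$ (odd case) or both outside $F$ (even case). Only $D$ separates the triangle $ibc$, so (∗) gives $bc\in F$. Hence

$$x(F_1)+x(F_2)\le x(F)+x(B:C)=x(F)+1+w.$$

The domino $D$ contributed $3w$ before, and now contributes at most $2w$ in total. So $\Phi_1+\Phi_2\le\Phi+1$. □

**Lemma 4** *Suppose that all dominoes of a nested system are marked. If there is only one, then $\Phi\ge1$. Otherwise they are the teeth of a simple comb with $\sigma=\Phi$.*

**Proof.** Let $(i;B,C)$ be the only domino, with body $C$, and put $S=\{b\in B: ib\in F\}$. If $S=\emptyset$, then (∗) gives $E(B:C)\subseteq F$, so $x(F)\ge 1$. Otherwise (∗) gives $\delta(S)\subseteq F\cup E(B:C)$, so $2\le x(F)+1+w$.

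With three or more dominoes, the bodies $B_j$ are far sides, so the sets $T_j=B_j\cup i_j$ are disjoint. Let $\delta(H)$ be the symmetric difference of $F$ and the sets $E(i_j:B_j)$. Inside $T_j$ this cut is exactly $E(i_j:B_j)$. So $H$ and the $T_j$ form a simple comb, whose set $F$ in (4) is the given one. □

Together these lemmas give the threshold.

**Theorem 1** *Let $x$ lie in the subtour polytope and violate a simple DP inequality with $t$ dominoes by $v>2/3$. Then $x$ violates a simple comb inequality by at least $(6v-4)/(t-1)$.*

**Proof.** Initially $\Phi\le3\sigma=3-3v<1$. Apply Lemma 2, and then apply Lemma 3 until every remaining domino is marked. This takes at most $t$ splits. The values $1-\Phi$ of the final systems sum to at least $3v-2$. By Lemma 4, each positive term is the violation of a simple comb. A split never increases the sum of $|\mathcal D|-1$ over the systems, so there are at most $(t-1)/2$ positive terms. □

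**Theorem 2** *There is a polynomial-time algorithm which, given a rational point of the subtour polytope, either returns a violated simple comb inequality or correctly reports that no simple DP inequality, and hence no simple comb inequality, is violated by more than 2/3.*

**Proof.** The two phases turn any system with $\Phi<1$ into a violated simple comb. So it suffices to minimise $\Phi$ over unmarked systems whose dominoes have weight below 1/3. Repeated dominoes can be cancelled in pairs. We use the odd cut construction of [7, 12], with the domino weights tripled.

The candidates with root $i$ are the cuts of weight below 4/3 in $G-i$. By Lemma 1 they do not cross, so there are $\mathcal O(n)$ of them. They can therefore be listed in polynomial time, by enumerating cuts in order of weight [17]. Represent them as the edges of a tree $\mathcal T_i$. Each vertex $u\ne i$ is assigned to a node of $\mathcal T_i$, in such a way that deleting a tree edge yields the two sides of its domino. Give that edge weight $3w$. For each $uv\in E$, join the node of $v$ in $\mathcal T_u$ to the node of $u$ in $\mathcal T_v$ by an edge of weight $x_{uv}$.

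Fix a base node in each tree. A set of nodes of the resulting graph is determined by the set $H$ of roots whose base nodes it contains, and the set $\mathcal D$ of tree edges in its cut. The other edges in its cut correspond to the symmetric difference of $\delta(H)$ and the sets $E(i_j:B_j)$ for the members of $\mathcal D$, where $B_j$ is the side away from the base. So our systems correspond to cuts with an odd number of tree edges, and $\Phi$ is the weight of the cut. The algorithm of Padberg & Rao [16] finds a lightest such cut. □

## 4 The Planar Case

Both of our examples use the following lemma.

**Lemma 5** *Let $0\le x\le 1$ satisfy the degree equations, and let its 1-edges form a matching. Suppose that, after contracting the 1-edges, every cut has weight at least 2 and no two tight sets differ in exactly one node. Then $x$ satisfies (1), and no tight set $S$ with $2\le|S|\le n-2$ splits a 1-edge.*

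**Proof.** Let $ab$ be a 1-edge with $a\in S$ and $b\notin S$. Then

$$x(\delta(S\setminus a))=x(\delta(S))-2+2x(a:S\setminus a)\le x(\delta(S)),$$

and likewise $x(\delta(S\cup b))\le x(\delta(S))$. Induction on the number of split 1-edges gives (1).

Now let $S$ be a counterexample to the second claim that splits as few 1-edges as possible. Both $S\setminus a$ and $S\cup b$ are tight, and $x(a:S\setminus a)=1$. Thus $|S\setminus a|\ge2$, and by symmetry $|S\cup b|\le n-2$. By minimality neither set splits a 1-edge. After contraction they differ in one node, a contradiction. □

### 4.1 Simple dominoes

Take eleven vertices $p,q,r,a_1,\dots,a_4,b_1,\dots,b_4$, with 1-edges $e_k=a_kb_k$ for $k=1,\dots,4$. The other positive edges form four cycles, whose edge weights are listed in order:

| Cycle | Weights |
|---|---|
| $p,a_2,a_1,a_4,p$ | 1/3, 2/3, 1/3, 2/3 |
| $p,a_3,r,p$ | 2/3, 1/3, 1/3 |
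| $r,b_2,q,r$ | 2/3, 1/3, 2/3 |
| $q,b_3,b_4,b_1,q$ | 1/3, 2/3, 1/3, 2/3 |

**Theorem 3** *This point is planar, lies in the subtour polytope and satisfies every comb inequality. It violates a simple DP inequality by 2/3.*

**Proof.** Draw the four cycles with empty interiors, so that the outer boundary walk is

$$r,a_3,p,a_4,a_1,a_2,p,r,b_2,q,b_1,b_4,b_3,q.$$

The 1-edges are nested along this walk, so they can be added without crossings.

The degree equations hold by inspection. Contracting the 1-edges leaves seven nodes, with weight at most 2/3 between any two. The pairs of weight 2/3 form the 4-cycle $e_1,e_2,r,q$, the triangle $p,e_3,e_4$, and the pair $e_1e_4$. So every set of two or three nodes has a cut of weight more than 2, except for the tight set

$$W=\{p,a_3,b_3,a_4,b_4\}.$$

By Lemma 5, $x$ satisfies (1), and its tight sets are the units, $W$, and their complements.

Take the handle $\{p,a_1,\dots,a_4\}$, the four dominoes with halves $a_k,b_k$, and the domino with halves $r,W$. Then $x(F)=0$ and the domino weights are $0,0,0,0,1/3$. The violation is 2/3.

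Now suppose that a comb is violated. The vector $3x$ is integral with even degrees, so both sides of (2) are multiples of 2/3. Hence $\sigma=1/3$. A domino of weight 0 has three tight parts, and the list of tight sets forces their sizes to be 1, 1 and 9. So every tooth of weight 0 is a 1-edge.

The four cycles form a connected spanning subgraph, so $\delta(H)$ contains two edges of the same cycle. They cannot both lie in $F$. It follows that $x(F)=0$, that exactly one tooth has weight 1/3, and that its semicut contains all the fractional edges of $\delta(H)$. Two parts of this domino are tight, and by (3) the weight between them is 2/3.

If both of these parts are units, they are the halves. But two units are joined by at most one fractional edge, except for $e_1$ and $e_4$, which are joined by edges of different cycles.

So one tight part is $W$ or $V\setminus W$, and the other is a unit $U$, which must be a half. The positive edges of $\delta(W)$ are $rp$, $ra_3$, $a_2p$, $a_1a_4$, $b_1b_4$ and $qb_3$, each of weight 1/3. Hence $U$ is one of $e_1,e_3,e_4,p,r$, and the semicut is $\delta(U)\cap\delta(W)$ or $\delta(U)\setminus\delta(W)$. For $U\ne r$, each of these sets has just two positive edges, and they lie on different cycles.

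For $U=r$, the positive edges of the semicut are $\{rp,ra_3\}$ or $\{rq,rb_2\}$. Deleting either pair from the union of the cycles leaves two components, one containing every $a_k$ and the other every $b_k$. The handle must be one of these components. It then splits both $W$ and $V\setminus(W\cup r)$, so neither set can be the second half of the tooth. □

Thus Conjecture 1 of [13] fails, and by the largest amount that Theorem 1 allows.

### 4.2 General dominoes

Next we show that Theorem 1 has no counterpart for non-simple dominoes.

Take a grid with four rows and $L$ columns. Add one vertex adjacent to the whole first column, and one adjacent to the whole last column. Form the medial graph of this plane graph. It has a vertex for each edge and an edge for each angle; we call its edges *half-edges* and give them weight 1/2. For each grid edge joining two columns, stretch its medial vertex into a 1-edge, each end of which keeps the two angles at one end of the grid edge. We call the result a *strip*. It is planar and has the following properties.

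(a) Every cut has integer weight at least 2, with equality only when one shore is a unit.

(b) The half-edges form $L$ connected Eulerian components, the *blocks*, one for each column. Consecutive blocks are joined by four 1-edges.

(c) Each block has an *upper* and a *lower* half-edge on the outer face, and these appear in column order along the top and the bottom.

Only (a) needs comment. Minimal cuts of the medial graph correspond to cycles in the vertex–face incidence graph of the augmented grid. That graph is simple and bipartite. Moreover, two faces with two common vertices meet in exactly one edge. So every medial cut has an even number of edges, at least four, and a cut with four edges isolates a vertex. Now apply Lemma 5.

Let $M\ge21$ and $\gamma=1/(M-1)$. Let $x^0$ be the disjoint union of strips $P,Q,R$ with $M+1$, $M$ and $M$ blocks. List the blocks as

$$P_0,Q_0,R_0,P_1,Q_1,R_1,\dots,R_{M-1},P_M.$$

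For each two consecutive blocks in this list, take the upper edge $uu'$ of the first and the lower edge $vv'$ of the second, both read from left to right. Reduce their weights by $\gamma/2$, and add *twin link edges* $uv$ and $u'v'$ of weight $\gamma/2$. Call the resulting point $x$.

The degree equations are preserved, and each vertex meets at most one link edge. The weight between any two strips is $M\gamma=1+\gamma$. Placing the strips side by side along a cylinder shows that $x$ is planar.

**Theorem 4** *This planar point lies in the subtour polytope, satisfies every comb inequality, and violates a DP inequality by $1-3/(M-1)$.*

**Proof.** We have $x\ge(1-\gamma)x^0$. Also, if a partition $\Pi$ splits only one strip, then $x(\Pi)\ge x^0(\Pi)$: whenever a reduced edge crosses $\Pi$, so does one of its two link edges. So a cut has weight $2+2\gamma$ if it splits no strip, at least 2 if it splits one, and at least $4(1-\gamma)$ otherwise. This proves (1).

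Let $H'$ be the union of alternate blocks in the list, and put $H=H'\triangle R$. The positive edges of $\delta(H)$ are the link edges between $P$ and $Q$, together with a positive even number of 1-edges. Use these 1-edges as dominoes, along with the domino with halves $P,Q$. Then $x(F)=0$ and $\sigma=3\gamma$.

Now suppose that a comb is violated, and let $\Pi$ be the domino of one of its teeth. Then $x(\Pi)<4$. Since $x^0(\Pi)$ is a multiple of 1/2, we get $x^0(\Pi)\le4$. If no strip is split, then $\Pi=\{P,Q,R\}$ and $w=3\gamma$. Otherwise, by (a), there are three cases.

(i) Two strips are split. Then a single unit is cut off from each.

(ii) One strip is split into three pieces. Then $x^0(\Pi)\le 7/2$, so two of the pieces are units.

(iii) One strip is split into two pieces. The strip edges crossing $\Pi$ then weigh at least $2-\gamma$. Some part of $\Pi$ is a union of whole strips, which adds $2+2\gamma$. So this case cannot occur.

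In cases (i) and (ii), delete the two units. What remains of the three strips lies in a single part of $\Pi$. Otherwise, link edges of weight at least 2 would cross $\Pi$, in addition to strip edges of weight at least $3(1-\gamma)$. So the two units are the halves $A,B$, and $w=1-x(A:B)$. In case (i) the semicut has one or two link edges. In case (ii), either the tooth is a 1-edge, or the only positive edge of the semicut is a half-edge.

Consequently, each half-edge in $\delta(H)$ contributes at least 1/2 to $\sigma$, through $F$ or through a tooth of its own, except that a reduced one may contribute only $1/2-\gamma/2$. Also, any tooth with a link edge in its semicut has weight at least $3\gamma$.

By (b), $\delta(H)$ contains an even number of half-edges from each block. Four half-edges would give $\sigma\ge1$. If there are exactly two, then only one block is split, so each reduced edge among them forces one of its link edges into $\delta(H)$. This makes up the shortfall, and again $\sigma\ge1$. Hence $H$ is a union of blocks.

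A tooth of type (i) with $j$ link edges has weight $1-j\gamma/2$. The twins of those edges lie in $\delta(H)$ but not in its semicut, so they make up the shortfall. Thus there is no tooth of type (i).

The teeth are therefore the 1-edges of $\delta(H)$, whose number is even, and one tooth with domino $\{P,Q,R\}$. One strip then lies inside $H$ and another outside. At least $M-1$ blocks of the third strip are linked to both. So $x(F)\ge(M-1)\gamma=1$, a contradiction. □

## 5 Hardness Below the Threshold

### 5.1 A labelling problem

Given weighted pairs of Boolean variables, called *conflicts* and *ties*, consider the problem of minimising

$$f(y)=\sum_{\text{conflicts }(u,v)}\alpha_{uv}\bigl(1+2[y_u=y_v]\bigr)+\sum_{\text{ties }(u,v)}\kappa_{uv}[y_u\ne y_v],$$

where the weights are non-negative and brackets denote indicators.

This is a *Min-CSP*: a weighted sum of terms drawn from a fixed finite set of non-negative cost functions. The *basic LP* of a Min-CSP chooses a distribution for each variable and, for each term, a joint distribution with those marginals, so as to minimise the expected cost. We use the following result of Ene, Vondrák & Wu [5, Section 4].

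> Suppose that the cost functions include $[y_u\ne y_v]$, and that some instance has optimum $s$ and basic LP value $c$. Assuming the Unique Games Conjecture, for every $\eta>0$ it is NP-hard, given an instance and a number $\lambda>0$, to distinguish an optimum of at most $(c+\eta)\lambda$ from an optimum of at least $(s-\eta)\lambda$.

Take one conflict $(1,3)$ of weight 1, and ties $(1,2)$ and $(2,3)$ of weight 2. The optimum is 3, while uniform marginals give the LP value 1. After scaling, it is therefore hard, for any fixed $\varepsilon>0$, to distinguish $\min f\le1/3+\varepsilon/2$ from $\min f\ge1$.

Let there be $m$ terms. We may assume that at least one is a conflict, and that no tie has $u=v$. Capping the weights at 1 does not change $\min\{1,f\}$. Rounding them up to positive multiples of $2\mu:=1/\lceil 6m/\varepsilon\rceil$ adds at most $\varepsilon/2$ to $f$. So it is hard to distinguish

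$$\min f\le 1/3+\varepsilon\qquad\text{from}\qquad\min f\ge1, \tag{6}$$

even when all weights lie in $[2\mu,1]$.

### 5.2 Building the point

As in [6], a variable is represented by a set of vertices that the handle cannot afford to split. We first describe a skeleton of *blocks* and *roots*, joined by weighted *links*.

The *main cluster* has a block for each variable, and two further blocks $s_0,s_1$. (A variable fixed in advance to $a$ is identified with $s_a$.) Each tie gives a link of weight $\kappa_{uv}$ between $u$ and $v$.

For each conflict $(u,v)$ and each $a\in\{0,1\}$, create two identical *gadgets* with parameter $\omega=\alpha_{uv}/2$. A gadget has a root $r$, a cluster $K$ with two blocks $X,Y$, and four links:

| Link | $u$–$r$ | $r$–$X$ | $X$–$s_a$ | $Y$–$v$ |
|---|---|---|---|---|
| Weight | 1 | 1 | $1-\omega$ | $2\omega$ |

Each root counts as a cluster by itself. Every link weight and every $\omega$ is at least $\mu$.

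Let $\Lambda\ge12$ be the total link weight. Choose the least even $N$ for which $\tau:=60\Lambda/N<\mu/2$. The point $x$ is built as follows.

1. Each root is one vertex. The blocks $s_0,s_1$ have $N+1$ vertices each, and the other blocks have $N$.
2. Each cluster that is not a root receives an extra block, its *hub*, as large as the rest of the cluster. A perfect matching of 1-edges joins the hub to the rest.
3. The weight of each link is spread evenly over all vertex pairs between its ends.
4. Inside each block, hubs included, all pairs receive the common weight that makes the degrees equal to 2.

The size of $x$ is polynomial. Let $z$ be $x$ with the 1-edges set to zero. Each block vertex has $z$-degree 1, of which at most $\Lambda/N$ leaves its block. Every entry of $z$ is at most $\Lambda/N$.

Given a partition $\Pi$ into two or three parts, move each block wholly into a part holding the largest share of it. Call the result $\bar\Pi$; it may have empty parts. Call the moved vertices *strays*, and let $k$ be their number. We claim that

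$$z(\Pi)<4\quad\text{implies}\quad k\le15\ \text{ and }\ z(\Pi)\ge z(\bar\Pi)+k-\tau. \tag{7}$$

At least a third of each block stays in place. So each stray sends weight at least 1/4 to the non-strays of its block, which gives $k\le15$. Each stray then sends them at least $1-\Lambda/N-14/(N-1)\ge1-3\Lambda/N$. Finally, the link edges at strays weigh at most $15\Lambda/N$ in total. This proves (7).

Contracting the clusters leaves one triangle for each gadget, with edge weights $1,1,1+\omega$. These triangles share only the main cluster. Hence, for partitions into non-empty unions of clusters:

- with two parts, the weight is at least 2, and is at least $2+\mu$ unless one part is a single root;
- with three parts, the weight is at least 4, except for the *gadget partitions* $\{r,K,V\setminus(K\cup r)\}$, which have weight $3+\omega$.

**Lemma 6** *The point $x$ lies in the subtour polytope. In any violated comb, the handle splits no block, and each tooth either is a 1-edge or has a gadget partition as its domino.*

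**Proof.** Let $\Pi$ have two or three parts, with $x(\Pi)<4$. Then $\bar\Pi$ splits no cluster, since otherwise at least $N-15$ of the 1-edges would cross $\Pi$. Let $c$ be the number of 1-edges crossing $\Pi$. Then

$$x(\Pi)\ge z(\bar\Pi)+k+c-\tau,\qquad\text{and } k+c\ge2 \text{ whenever } k\ge1. \tag{8}$$

A cut of weight below 2 would need $k\ge1$, $z(\bar\Pi)=0$ and $k+c=2$. One shore would then be a unit, whose cut has weight exactly 2. So (1) holds.

Now let $\Pi$ be the domino of a tooth $T$ of a violated comb. If $k=0$, it is a gadget partition. If $k\ge1$, then (8) leaves two options. Either $\bar\Pi$ has one non-empty part and $k\le4$, or $\bar\Pi$ just isolates a root and $k\le2$. In both cases, two parts of $\Pi$ have at most four vertices together. They must be the halves $A,B$.

Suppose that such a $T$ is not a 1-edge. Since $|T|\le4$ and the 1-edges form a matching, $x(\delta(T))\ge4-\tau$. Hence $w\ge1-\tau$ and $0<x(A:B)<\tau$. The other terms of $\sigma$ total less than $\tau$, so all other teeth are 1-edges, and

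$$0<z(\delta(H))<2\tau<\mu.$$

By (7), $H$ has no strays. So $z(\delta(H))$ is a sum of link weights, each at least $\mu$, which is impossible.

Finally, suppose that $H$ splits a block. The edges inside this block contribute at least $1-\tau$ to $x(F)$. So all teeth are 1-edges and $z(\delta(H))<1$. By (7) there is exactly one stray, and no link is cut once it has been moved. All its fractional edges therefore lie in $\delta(H)$. They have total weight 1, a contradiction. □

**Lemma 7** *For every $y$ there is a simple comb with $\sigma=f(y)$. Every violated comb has $\sigma\ge f(y)$ for some $y$.*

**Proof.** For a handle that splits no block, call a gadget *active* if the handle separates $u$ from $s_a$. Active gadgets come in identical pairs. Also, the number of 1-edges in $\delta(H)$ is odd exactly when $H$ separates $s_0$ from $s_1$, the only blocks of odd size.

Given $y$, let $H$ meet the main cluster in $s_1$ and the blocks $u$ with $y_u=1$. In an active gadget, put $r$ with $u$, put all of $K$ with $s_a$, and take $K\cup r$ as a tooth. In an inactive gadget, put $Y$ with $v$ and everything else with $u$. Take every 1-edge of $\delta(H)$ as a further tooth. This is a simple comb.

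An inactive gadget contributes nothing to $\sigma$. An active one has $a\ne y_u$, and contributes

$$\omega+2\omega[y_v\ne a]=\omega\bigl(1+2[y_u=y_v]\bigr).$$

Each conflict has exactly two active gadgets. Adding the ties gives $\sigma=f(y)$.

Conversely, take a violated comb and apply Lemma 6. If a gadget supplies a tooth, then $r$ is one half. The other half cannot be $V\setminus(K\cup r)$. If it were, $H$ would separate $r$ from $s_a$, so one of the links $r$–$X$ and $X$–$s_a$ would lie in $F$, giving $\sigma\ge\omega+(1-\omega)$. So the tooth is $K\cup r$. By the same bound, neither $u$–$r$ nor $X$–$s_a$ is cut. Hence the gadget is active and $K$ lies with $s_a$.

If an active gadget supplies no tooth, then a link of the path $u,r,X,s_a$ lies in $F$ and contributes at least $1-\omega$. The identical gadget contributes at least $\omega$, whether or not it supplies a tooth. This again gives $\sigma\ge1$.

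So exactly the active gadgets supply teeth, and their number is even. The other teeth are the 1-edges of $\delta(H)$. Their number must be odd, so $H$ separates $s_0$ from $s_1$. Set $y_u=1$ when $u$ lies with $s_1$, and $y_u=0$ otherwise. The ties and the active gadgets contribute to $\sigma$ as computed above, so $\sigma\ge f(y)$. □

Combining Lemmas 6 and 7 with (6), we obtain:

**Theorem 5** *Assume the Unique Games Conjecture, and fix $0<\varepsilon<2/3$. For points of the subtour polytope with arbitrary support, it is NP-hard to distinguish those that violate a simple comb inequality by at least $2/3-\varepsilon$ from those that satisfy every comb inequality.*

## 6 Conclusions

Table 1 collects the polyhedral results. Each entry is the supremum of the violation over the stated points of the subtour polytope. The two columns agree: planarity makes these inequalities easier to separate, but in the worst case it does not bring the combs any closer to the DP inequalities.

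| Inequalities satisfied | Inequality violated | General | Planar |
|---|---|---|---|
| Simple comb | Simple DP | 2/3 | 2/3 |
| Comb | Simple DP | 2/3 | 2/3 |
| Comb | DP | 1 | 1 |

Table 1: Worst-case violation of DP inequalities at points satisfying the comb inequalities.

The points in Theorem 5 are far from planar, and we do not know whether the constant 2/3 in Theorem 2 can be lowered for planar support. Theorem 3 shows that such an algorithm could not rely only on the size of a simple DP violation. We also leave open the boundary case on general graphs: can a violated simple comb be found in polynomial time when one is violated by exactly 2/3?

## References

[1] D. Applegate, R.E. Bixby, V. Chvátal & W. Cook (2006) *The Traveling Salesman Problem: A Computational Study*. Princeton University Press.

[2] S. Boyd, S. Cockburn & D. Vella (2007) On the domino-parity inequalities for the STSP. *Math. Program.*, 110, 501–519.

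[3] A. Caprara, M. Fischetti & A.N. Letchford (2000) On the separation of maximally violated mod-$k$ cuts. *Math. Program.*, 87, 37–56.

[4] G.B. Dantzig, D.R. Fulkerson & S.M. Johnson (1954) Solution of a large-scale traveling salesman problem. *Oper. Res.*, 2, 393–410.

[5] A. Ene, J. Vondrák & Y. Wu (2013) Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *Proceedings of SODA 2013*. Full version: arXiv:1503.03905.

[6] Y. Finet & V. Drouin-Touchette (2026) Separating comb inequalities is NP-hard. arXiv:2610.09065.

[7] L. Fleischer, A.N. Letchford & A. Lodi (2006) Polynomial-time separation of a superclass of simple comb inequalities. *Math. Oper. Res.*, 31, 696–713.

[8] L. Fleischer & É. Tardos (1999) Separating maximally violated comb inequalities in planar graphs. *Math. Oper. Res.*, 24, 130–148.

[9] M. Grötschel & M.W. Padberg (1979) On the symmetric travelling salesman problem I: inequalities. *Math. Program.*, 16, 265–280.

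[10] S. Khot (2002) On the power of unique 2-prover 1-round games. In *Proceedings of STOC 2002*, pp. 767–775.

[11] A.N. Letchford (2000) Separating a superclass of comb inequalities in planar graphs. *Math. Oper. Res.*, 25, 443–454.

[12] A.N. Letchford & A. Lodi (2002) Polynomial-time separation of simple comb inequalities. In *Integer Programming and Combinatorial Optimization 9*, pp. 93–108. Lecture Notes in Computer Science vol. 2337. Berlin: Springer.

[13] A.N. Letchford & N.A. Pearson (2008) Exploiting planarity in separation routines for the symmetric traveling salesman problem. *Discrete Optim.*, 5, 220–230.

[14] D. Naddef (2004) The domino inequalities for the symmetric traveling salesman problem. In M. Grötschel (ed.) *The Sharpest Cut*. Philadelphia: SIAM.

[15] OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math.

[16] M.W. Padberg & M.R. Rao (1982) Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res.*, 7, 67–80.

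[17] V.V. Vazirani & M. Yannakakis (1992) Suboptimal cuts: their enumeration, weight and number. In *Proceedings of ICALP 1992*, pp. 366–377. Lecture Notes in Computer Science vol. 623. Berlin: Springer.
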